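\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\rreg}{\rho_{\mathrm{reg}}}
\newcommand{\renv}{\rho_{\mathrm{envy}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\avg}{avg}

\title{Learning in Simultaneous Mechanisms with XOS Bidders:\\ Envy is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Welfare guarantees for simultaneous auctions are often stated for no-regret learners, but Daskalakis and Syrgkanis showed that no-regret learning in these auctions is computationally intractable. They recovered several known guarantees through a tractable relaxation, no-envy learning, for mechanisms with a strengthened form of smoothness. We show that for fractionally subadditive (XOS) bidders the worst-case no-regret guarantee can be recovered no matter how it is proved.

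Fix any finite family of mechanisms, and let $\rho$ be the fraction of the optimal welfare that vanishing regret guarantees in every simultaneous composition of copies of them. We define \emph{strong no-envy} and prove that it also guarantees $\rho$, when the bidders share a division of time into epochs. For deterministic mechanisms it is a relaxation of no-regret, so the two have exactly the same price of anarchy. One algorithm attains strong no-envy against arbitrary opponents in polynomial time. It needs demand and XOS oracles, full-information feedback, and polynomially many outcomes and discretized actions per bidder in each mechanism.

Our main tool is an embedding theorem that also yields a converse to the composition theorem of Syrgkanis and Tardos. For deterministic, discretizable mechanisms, $\rho$ is characterized exactly by an inequality about a single mechanism, which generalizes smoothness. For single-item auctions in which the highest bid wins and payments are continuous, monotone and nontrivial, smoothness itself is tight as the number of bidders grows. Finally, for deterministic mechanisms, the guarantee $\rho$ extends to finitely supported Bayes--Nash equilibria with independent values, with no smoothness assumption.
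\end{abstract}

\section{Introduction}

Many markets consist of small mechanisms that run side by side. An advertiser enters a separate auction for each keyword, and a collector bids on several listings at once. The mechanisms are not coordinated, while the bidders' preferences cut across them. How efficient are such markets?

The standard answer is the composition theorem of Syrgkanis and Tardos~\cite{ST13}. If each mechanism is \emph{smooth} and valuations are fractionally subadditive (XOS) across mechanisms, then every equilibrium has a constant fraction of the optimal welfare. For the usual auction formats the same holds whenever the bidders use no-regret learning. This extension is much of the theory's appeal, since a learner needs no information about her opponents.

Daskalakis and Syrgkanis~\cite{DS16} found a computational obstacle. Unless $\mathtt{NP}\subseteq\mathtt{RP}$, no polynomial-time algorithm has a polynomial regret rate in simultaneous second price auctions, even for a unit-demand bidder. They proposed \emph{no-envy learning} as a substitute: a bidder should do as well as if she had bought her favorite bundle at its average price. They showed that this is tractable, and that it recovers the known bounds for mechanisms with additive threshold payments that satisfy two ex-post covering inequalities. These conditions are stronger than smoothness. They remarked that the strengthening seemed essential, and left open compositions of richer mechanisms such as position auctions.

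Behind these questions is a more basic one. \emph{Do polynomial-time learners lose any of the welfare that no-regret learning guarantees?} Recovering known bounds one at a time cannot settle this. Smoothness is only a sufficient condition, and to our knowledge there has been no general description of the true no-regret guarantee of a composition.

We show that for XOS bidders nothing is lost in the worst case. Fix $n$ bidders and a finite family $\M$ of mechanisms. A \emph{market over $\M$} consists of any number of copies of these mechanisms, run simultaneously, together with XOS valuations. Let $\rreg(\eps)$ be the largest number in $[0,1]$ such that, in every market over $\M$, every play with total average regret at most $\eps\cdot\OPT$ has average welfare at least $\rreg(\eps)\cdot\OPT$. Let $\rreg=\lim_{\eps\downarrow0}\rreg(\eps)$. Thus $1/\rreg$ is the price of anarchy of no-regret learning.

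\subsection{Strong No-Envy Dynamics: Welfare and Computation}

In Section~\ref{sec:envy} we define \emph{strong envy}. Like regret, it compares a bidder's own utility with benchmarks computed from what she has observed. It is measured with respect to a division of time into epochs, common to all bidders. In second price auctions, strong no-envy lies between no-regret and the no-envy of~\cite{DS16}. Define $\renv$ like $\rreg$, with strong envy in place of regret.

\begin{theorem}\label{thm:welfare}
Let $\M$ be any finite family of mechanisms and let $\eps\in(0,1]$. In any market over $\M$, a play with total strong envy $\bar\eps\le\eps\cdot\OPT/3$ has average welfare at least $\rreg(\eps)\cdot\OPT-2\bar\eps$. Hence $\renv\ge\rreg$. If the mechanisms are deterministic, then $\renv=\rreg$.
\end{theorem}

The theorem assumes no smoothness, monotonicity or symmetry. The next one assumes that each mechanism is \emph{discretizable}, meaning that a finite list of actions suffices up to a small loss (Definition~\ref{def:disc}).

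\begin{theorem}\label{thm:alg}
Consider a bidder with an XOS valuation bounded by $1$, with demand and XOS oracles and full-information feedback. She takes part in $m$ discretizable mechanisms, each with at most $d$ outcomes for her. For all $\eps,\beta\in(0,1)$ there is an algorithm that, against arbitrary adaptive opponents, ends with strong envy at most $\eps$ with probability at least $1-\beta$. Its number of rounds and running time are polynomial in $m$, $d$, $1/\eps$, $\log(1/\beta)$, the lengths of her action lists at accuracy $\Theta(\eps/m)$, and the description length of her sets of local valuations.
\end{theorem}

\begin{corollary}\label{cor:main}
Suppose that all $n$ bidders meet the assumptions of Theorem~\ref{thm:alg} and run its algorithm with common epochs, accuracy $\eps\delta/(3n)$ and failure probability $\beta/n$, where $\eps,\delta\in(0,1)$. Then with probability at least $1-\beta$ the average welfare is at least $\rreg(\eps)\cdot\OPT-\delta$.
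\end{corollary}

The algorithm is the same for all mechanisms. It is given no smoothness parameters and no deviations. Suppose, for example, that the mechanisms are $(\lambda,\mu)$-smooth, with deviations that do not depend on the deviator's current action. Then $\rreg(\eps)\ge\lambda/\max\{1,\mu\}-\eps$ by the argument of~\cite{ST13}, so the covering conditions of~\cite{DS16} are not needed. Any better bound for no-regret play, by any method, is inherited in the same way.

\subsection{A Converse to the Composition Theorem}

The proof of Theorem~\ref{thm:welfare} also identifies $\rreg$. By definition it is an infimum over markets of unbounded size, but it can be read off from the mechanisms one at a time.

\begin{theorem}\label{thm:local}
Let the mechanisms in $\M$ be deterministic and discretizable. Then $\rreg$ is the supremum of the $r\in[0,1]$ for which, with some choice of $5n$ nonnegative multipliers, every mechanism in $\M$ satisfies the local inequality~\eqref{eq:local} of Section~\ref{sec:poa}.
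\end{theorem}

Smoothness corresponds to one particular choice of the multipliers. For ordinary item auctions with many bidders, that choice is the best one. Call a single-item auction \emph{standard} if the highest bid wins and the payments are symmetric, continuous, monotone and nontrivial (Definition~\ref{def:std}). This includes first, second and third price auctions, all-pay auctions, and mixtures of their payment rules. The \emph{smoothness constant} $\lambda^*$ is the largest $\lambda$ such that, against every finitely supported distribution of bids, the best utility of an entrant plus the revenue is at least $\lambda$ times the entrant's value.

\begin{theorem}\label{thm:std}
For every standard auction and every $n$, we have $\rreg=\renv\ge\lambda^*$, and $\rreg\to\lambda^*$ as $n\to\infty$. If $\lambda^*<1$, the limit is approached by exact coarse correlated equilibria.
\end{theorem}

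Thus a standard auction composes well for no-regret XOS bidders if and only if it is smooth. We also obtain an extension to incomplete information that does not go through smoothness.

\begin{corollary}\label{cor:bayes}
Let the mechanisms in $\M$ be deterministic. Suppose that XOS valuations are drawn independently from finitely supported priors, and that bidders use finitely supported mixed strategies. If their total expected gain from best deviations is $\bar\eps<\eps\cdot\E[\OPT]$, then the expected welfare is at least $\rreg(\eps)\cdot\E[\OPT]-\bar\eps$.
\end{corollary}

\subsection{Techniques and Scope}

An XOS valuation is a maximum of additive \emph{clauses}. Regret is difficult because a deviation is evaluated, in every round, by whichever clause happens to suit its outcome. We show that this freedom never helps in proving a worst-case welfare bound. There are three steps.
\begin{enumerate}
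\item We keep only three ways of choosing the clause: one fixed clause for a target bundle, the clause of a random other round, and the clause of the current round. The resulting benchmarks are sums over mechanisms, and they define strong envy.
\item Given a play that meets these benchmarks, we build a much larger market and a play that has low regret in the full sense. Up to scaling, its welfare is no higher and its optimum is no lower. The clauses in the new market are statistically independent, so a deviator gains nothing by matching clauses to rounds in any other way (Theorem~\ref{thm:embed}).
\item We meet the benchmarks by learning on two time scales. Across epochs, the bidder chooses a pool of clauses by demand queries. Within an epoch, she learns how to bid for each clause in each mechanism. The prices in her demand queries are convex conjugates of the profits she has observed.
\end{enumerate}

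Our results have the following limits. They compare worst cases over markets, not individual markets. They concern external regret, and do not transfer bounds that hold only for correlated or Nash equilibria. The algorithm lists the outcomes of each mechanism, so it does not handle a single mechanism with exponentially many outcomes, such as the greedy combinatorial auctions also raised in~\cite{DS16}. We have not optimized the polynomials.

\section{Preliminaries}

\paragraph{Mechanisms.} A mechanism gives each bidder $i$ an action set and a finite outcome set $\X_i$, and has a set $\mathcal F\subseteq\prod_i\X_i$ of feasible outcome profiles. An action profile $a$ yields a possibly random profile $X(a)\in\mathcal F$ and expected payments $p_i(a)\ge0$. Every bidder can \emph{opt out}, meaning that she has an action whose payment is always zero. The mechanism is \emph{deterministic} if $X(a)$ is never random.

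Each mechanism comes with an explicitly given polytope $W_i\subseteq[0,1]^{\X_i}$ of \emph{local valuations}, which contains $0$. For a single item, $W_i$ is the interval $[0,1]$ of values for winning. Other examples are all values per click in a position auction, or all monotone functions on a lattice of outcomes. For $w\in W_i$ we write $u_i(a;w)=\E[w(X_i(a))]-p_i(a)$.

\paragraph{Markets.} In a market, $m$ mechanisms run simultaneously with independent coins. Consider one bidder, and let $W_j$ denote her polytope in mechanism $j$. Her valuation $v$ is a function of her outcome vector $x=(x_1,\dots,x_m)$. It is XOS if it is the maximum of finitely many functions $c(x)=\sum_jc_j(x_j)$ with $c_j\in W_j$. Any function $c$ of this form with $c\le v$ is a \emph{clause} of $v$, and it \emph{supports} $x$ if $c(x)=v(x)$. Utilities are quasi-linear, and $\OPT$ is the largest total value of a feasible allocation.

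A \emph{play} is a finite sequence $a^1,\dots,a^T$ of action profiles. Its utilities and welfare are averages over rounds, in expectation over the coins of the mechanisms. A bidder's \emph{regret} is the supremum of her average utility over fixed action vectors, minus her actual average utility. The \emph{total regret} is the sum of the positive parts. A play with total regret zero is a coarse correlated equilibrium.

\paragraph{Computation.} An \emph{XOS oracle} returns a clause that supports a given $x$. A \emph{demand oracle} takes prices $p_j(x_j)\ge0$ and returns a maximizer of $v(x)-\sum_jp_j(x_j)$. For items this reduces to the usual demand oracle: an item whose net price is negative is offered for free and then added to the answer. As usual, we ignore the rounding of real numbers.

\begin{defn}[Discretizable mechanism]\label{def:disc}
A mechanism is discretizable if, for every $\eta>0$, each bidder $i$ is given a finite list of actions with the following properties. The list includes opting out, and its actions never pay more than $1$. For every $w\in W_i$ and every action $b$, some listed action $b'$ has $u_i(b',a_{-i};w)\ge u_i(b,a_{-i};w)-\eta$ for all $a_{-i}$.
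\end{defn}

After scaling, this covers every mechanism with finitely many actions. In first price, second price and all-pay auctions, the multiples of $1/\lceil1/\eta\rceil$ in $[0,1]$ form such a list. \emph{Full-information feedback} means that after each round the bidder learns the outcome distribution and payment that each listed action would have had.

\section{Strong No-Envy Learning}\label{sec:envy}

Fix a play divided into $K$ consecutive \emph{epochs} of equal length $L$. Fix a bidder $i$, and write $u_j$ for her utility in mechanism $j$. For an epoch $e$ and $w\in W_j$, let
\[
\fix_j^e(w)=\sup_b\avg_{t\in e}u_j(b,a^t_{-i};w),\qquad \act_j^e(w)=\avg_{t\in e}u_j(a^t;w).
\]
These are the profits of the best fixed action and of her actual play, under the local valuation $w$.

\begin{defn}[Strong envy]\label{def:envy}
The bidder has strong envy at most $\eps\ge0$ if there are clauses $c^1,\dots,c^T$ of $v$ such that, with $U=\avg_t\sum_ju_j(a^t;c^t_j)$, the following hold.
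\begin{enumerate}
\item[(a)] For every outcome vector $x$ there are $w_j^e\in W_j$ with $\avg_e\sum_jw_j^e(x_j)\ge v(x)-\eps$, such that both $\avg_e\sum_j\fix_j^e(w_j^e)$ and $\avg_e\sum_j\act_j^e(w_j^e)$ are at most $U+\eps$.
\item[(b)] Both $\avg_e\avg_{t\in e}\sum_j\fix_j^e(c_j^t)$ and $\avg_e\avg_{t\in e}\sum_j\act_j^e(c_j^t)$ are at most $U+\eps$.
\item[(c)] $\avg_e\sum_j\sup_b\avg_{t\in e}u_j(b,a^t_{-i};c_j^t)\le U+\eps$.
\end{enumerate}
A play has total strong envy $\bar\eps$ if, for one division into epochs, each bidder $i$ has strong envy at most $\eps_i$ and $\sum_i\eps_i=\bar\eps$.
\end{defn}

The bidder's true average utility is at least $U$. Condition (a) is envy proper. It says that the total value of $x$ is not, by itself, evidence that she could have done better: under some way of apportioning that value, she could not. Conditions (b) and (c) say that she bid well for the clauses she used.

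In second price auctions, bidding high on an item earns its local value minus its average threshold. So (a) implies that her utility is at least $v(S)$ minus the average price of $S$, minus $2\eps$, for every bundle $S$. This is the no-envy condition of~\cite{DS16}.

\begin{lemma}[From regret to envy]\label{lem:relax}
If the mechanisms are deterministic, a bidder with regret at most $\eps\ge0$ has strong envy at most $\eps$, with the whole play as a single epoch.
\end{lemma}

\begin{proof}
Let $c^t$ support her outcome in round $t$, so that $U$ is her true average utility. In (a), let $w$ be a clause supporting $x$. Actions in different mechanisms can be chosen independently. So every quantity to be bounded is the utility of the best fixed action vector, or of the actual play, when $v$ is replaced in each round by one of its clauses; in (b) it is an average of such utilities. Replacing $v$ by a clause can only lower utility.
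\end{proof}

\section{From Local Configurations to No-Regret Play}\label{sec:embed}

\begin{defn}[Configuration]
A configuration consists of a mechanism in $\M$, a profile $w$ of local valuations, and a finitely supported distribution $D$ of pairs $(a,c)$. Here $a$ is an action profile and $c$ is a profile of local valuations. With $c'$ an independent copy of $c$, define
\begin{align*}
U_i&=\E\,u_i(a;c_i), & B_i^3&=\sup_b\E\,u_i(b,a_{-i};c_i),\\
B_i^1&=\sup_b\E\,u_i(b,a_{-i};w_i), & B_i^4&=\E\,u_i(a;w_i),\\
B_i^2&=\E_{c'}\sup_b\E_a\,u_i(b,a_{-i};c'_i), & B_i^5&=\E\,u_i(a;c_i'),
\end{align*}
together with $\Val=\E\sum_ic_i(X_i(a))$ and $\Opt=\max_{f\in\mathcal F}\sum_iw_i(f_i)$.

A \emph{mixture} is a finite list of configurations with positive weights. All these quantities extend to mixtures as weighted sums. The \emph{excess} of a mixture is $\sum_i\max\{0,\max_\ell B_i^\ell-U_i\}$.
\end{defn}

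\begin{lemma}[From plays to mixtures]\label{lem:mix}
A play with total strong envy $\bar\eps$ in a market of $m$ mechanisms yields a mixture with total weight $m$ and excess at most $\bar\eps$, in which $\Opt\ge\OPT-\bar\eps$ and $\Val$ is at most the average welfare.
\end{lemma}

\begin{proof}
Take one configuration of weight $1/K$ for each epoch $e$ and mechanism $j$. Its distribution $D$ is that of the actions and clause components $(a_j^t,c_j^t)$ in a uniformly random round of $e$. Its valuations $w$ come from condition (a), applied to each bidder's part of an optimal allocation. Then (a) bounds $B^1$, $B^4$ and $\Opt$, (b) bounds $B^2$ and $B^5$, and (c) bounds $B^3$. Finally, $\Val$ is at most the welfare because the $c^t$ are clauses.
\end{proof}

The following theorem goes in the opposite direction. It is our main tool.

\begin{theorem}[Embedding]\label{thm:embed}
Consider a mixture with total weight $\mu$ and excess $\bar\eps$, and let $\delta>0$. There are a number $N>0$, a market over $\M$ with between $N(\mu-\delta)$ and $N\mu$ mechanisms, and a play in this market, such that:
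\begin{enumerate}
\item each bidder $i$ has regret at most $N(\max_{\ell\le3}B_i^\ell-U_i+\delta)$;
\item the average welfare is at most $N(\Val+\bar\eps+\delta)$;
\item the optimal welfare is at least $N(\Opt-\delta)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The play has $\Omega$ rounds. Each mechanism of the new market is assigned a configuration and $\Omega$ independent samples $(a,c)$ from it, one for each round. Each bidder has one clause made from $w$, and one clause for each round, made from that round's $c$.

A deviator knows all the samples and may tailor her action in each mechanism to them. She is also credited with her best clause in every round. However, a round is correlated only with its own clause, and one action cannot be tailored to many independent rounds at once. A second moment estimate shows that her payoff is close to an average of $B_i^1$, $B_i^2$ and $B_i^3$ at best. The same estimate, with $B^4_i$ and $B^5_i$, bounds the welfare of the play itself. Appendix~\ref{app:embed} has the full proof.
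\end{proof}

\begin{lemma}[Transfer]\label{lem:transfer}
A mixture with excess at most $\bar\eps<\eps\cdot\Opt$ has $\Val\ge\rreg(\eps)\cdot\Opt-\bar\eps$.
\end{lemma}

\begin{proof}
For small $\delta$, the play in Theorem~\ref{thm:embed} has total regret at most $N(\bar\eps+n\delta)\le\eps N(\Opt-\delta)$. By the definition of $\rreg(\eps)$, we get $\Val+\bar\eps+\delta\ge\rreg(\eps)(\Opt-\delta)$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
We may assume $\OPT>0$. The mixture of Lemma~\ref{lem:mix} has $\Opt\ge\OPT-\bar\eps\ge\frac23\OPT$, so $\bar\eps<\eps\cdot\Opt$. By Lemma~\ref{lem:transfer}, the welfare is at least $\rreg(\eps)(\OPT-\bar\eps)-\bar\eps$. This gives the first claim, and letting $\eps\to0$ gives $\renv\ge\rreg$. For deterministic mechanisms, Lemma~\ref{lem:relax} gives the reverse inequality.
\end{proof}

\paragraph{Bid increments.} Auctions with a bid increment usually have guarantees with an additive loss per mechanism, and these transfer too. Suppose that in every market with $m'$ mechanisms, total regret at most $\eps m'$ implies welfare at least $\rho\cdot\OPT-\kappa m'$, where $\rho\in[0,1]$ and $\kappa\ge0$. The market built from Lemma~\ref{lem:mix} has about $Nm$ mechanisms. So the same proof shows that total strong envy $\bar\eps<\eps m$ implies welfare at least $\rho\cdot\OPT-\kappa m-2\bar\eps$.

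\section{Efficient Strong No-Envy Learning with Demand Oracles}\label{sec:alg}

We now prove Theorem~\ref{thm:alg}. Let $\eta=1/\lceil9m/\eps\rceil$ and $\Lambda=\lceil2/\eps\rceil$, and use the action lists at accuracy $\eta$.

\paragraph{Prices for arbitrary mechanisms.} At the end of epoch $e$ the bidder knows the function
\[
g_j^e(w)=\max\Big\{\act_j^e(w),\ \max_{b\text{ listed}}\avg_{t\in e}u_j(b,a_{-i}^t;w)\Big\}.
\]
It is a maximum of finitely many affine functions, with values in $[0,1]$ and $g_j^e(0)=0$. It satisfies $\act_j^e\le g_j^e$ and $\fix_j^e\le g_j^e+\eta$. For $\lambda\ge0$, we define the \emph{price of a $\lambda$-share} of outcome $x_j$ as
\begin{equation}\label{eq:price}
\tau^e(\lambda,j,x_j)=\max_{w\in W_j}\big[\lambda w(x_j)-g_j^e(w)\big].
\end{equation}
This is a linear program. Its value lies in $[0,\lambda]$ and is nondecreasing in $\lambda$. In a second price auction with thresholds at most $1$, the price of a full share is the average threshold, up to $\eta$.

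The algorithm uses the shares $\lambda\in\{0,\eta,2\eta,\dots,\Lambda\}$. Let $J$ be the number of triples $(\lambda,j,x_j)$. Set $Z=(m+1)J\Lambda^2/\eta$ and take $K\ge mZ/\eta$ epochs. The pool size $R$, and then the epoch length $L$, are sufficiently large polynomials.

\begin{algo}\label{alg}
In each epoch $e=1,\dots,K$:
\begin{enumerate}
\item \emph{Pool.} For $r=1,\dots,R$, draw a fresh $\xi$ uniformly from $[0,Z]^J$, and find $(\lambda_r,x^r)$ maximizing
\[
e\,\lambda v(x)-\sum_j\Big(\xi(\lambda,j,x_j)+\sum_{e'<e}\tau^{e'}(\lambda,j,x_j)\Big).
\]
This takes one demand query for each positive share. Let $c^{e,r}$ be a clause supporting $x^r$.
\item \emph{Bidding.} For each $j$ and $r$, start a fresh copy of Hedge~\cite{FS97}. Its experts are the listed actions of mechanism $j$ and one more expert $\star$. Let $q^t_{jr}$ be its distribution in round $t$, and put
\[
\bar\pi_j^t(b)=\frac{\sum_rq_{jr}^t(b)}{\sum_r(1-q_{jr}^t(\star))},\qquad \pi_{jr}^t(b)=q_{jr}^t(b)+q_{jr}^t(\star)\,\bar\pi_j^t(b).
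\]
Draw $r_t$ uniformly, and in each mechanism $j$ play an action drawn from $\pi^t_{jr_t}$. Then reward each expert $b$ of copy $(j,r)$ with $u_j(b,a^t_{-i};c_j^{e,r})$, and reward $\star$ with the mean of this reward under $\bar\pi_j^t$.
\item \emph{Prices.} Compute $\tau^e$ from~\eqref{eq:price}.
\end{enumerate}
\end{algo}

Substitution shows that $\avg_r\pi^t_{jr}=\bar\pi^t_j$. So the expert $\star$ stands for the bidder's own average behavior. It is important that the clause is redrawn in every round. Opponents may react to the pool during an epoch, but they cannot react to the current draw.

We certify Definition~\ref{def:envy} with the clauses $c^t=c^{e,r_t}$. Let $U$ be as in that definition, and put
\[
\Gamma=\avg_e\avg_r\sum_jg_j^e(c_j^{e,r}).
\]
The next two lemmas are proved in Appendix~\ref{app:alg}.

\begin{lemma}[Within epochs]\label{lem:inner}
With probability at least $1-\beta/2$, we have $\Gamma\le U+3m\eta$, and each quantity bounded in conditions (b) and (c) is at most $\Gamma+2m\eta$.
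\end{lemma}

\begin{lemma}[Across epochs]\label{lem:outer}
With probability at least $1-\beta/2$, for every $x$ and every real $\lambda\in[0,\Lambda]$,
\[
\Gamma\ge\lambda v(x)-\avg_e\sum_j\tau^e(\lambda,j,x_j)-5\eta.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Assume that both lemmas hold. Conditions (b) and (c) follow, since $5m\eta\le\eps$.

For (a), fix $x$. For a family $w=(w_j^e)$, write $G(w)=\avg_e\sum_jg_j^e(w_j^e)$ and $w(x)=\avg_e\sum_jw_j^e(x_j)$. By~\eqref{eq:price}, Lemma~\ref{lem:outer} says that
\[
\max_{\lambda\in[0,\Lambda]}\ \min_w\ \big[G(w)+\lambda(v(x)-w(x))\big]\le\Gamma+5\eta.
\]
The objective is convex in $w$ and linear in $\lambda$, and both domains are compact and convex. By the minimax theorem, a single family $w$ satisfies
\[
G(w)+\Lambda\,(v(x)-w(x))^+\le\Gamma+5\eta\le U+(3m+5)\eta\le2.
\]
The last step uses $U\le1$. Since $G(w)\ge0$, we get $w(x)\ge v(x)-2/\Lambda\ge v(x)-\eps$. The two profits in (a) are at most $G(w)+m\eta\le U+(4m+5)\eta\le U+\eps$. All parameters and all steps of the algorithm are polynomial.
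\end{proof}

Corollary~\ref{cor:main} follows. The total strong envy is at most $\eps\delta/3$, so Theorem~\ref{thm:welfare} applies if $\OPT\ge\delta$. Otherwise there is nothing to prove.

\paragraph{No overbidding.} Second price auctions have $\rreg>0$ only under a restriction such as no overbidding, and the argument respects this restriction. In these auctions, bidding $c_j^t$ on item $j$ is optimal for the clause $c^t$ against all thresholds, so it can replace Hedge. In the market of Theorem~\ref{thm:embed}, each bid vector is then a clause of the bidder's valuation. Hence the transfer also holds with $\rreg$ defined over plays that never overbid on any bundle.

\section{The Price of Anarchy of a Composition}\label{sec:poa}

\paragraph{A necessary and sufficient local condition.} The inequality in Theorem~\ref{thm:local}, with multipliers $\alpha_i^\ell\ge0$, is
\begin{equation}\label{eq:local}
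\Val+\sum_{i=1}^n\sum_{\ell=1}^5\alpha_i^\ell\,(B_i^\ell-U_i)\ \ge\ r\cdot\Opt\qquad\text{for every configuration.}
\end{equation}
Sufficiency comes from summing over mechanisms. Necessity comes from the embedding theorem and convex duality. See Appendix~\ref{app:poa}.

The difference $\Val-\sum_iU_i$ is the revenue. So with $\alpha_i^1=1$ and all other multipliers zero, \eqref{eq:local} says that the revenue plus $\sum_iB_i^1$ is at least $r\cdot\Opt$. This is $(r,1)$-smoothness, in the form where a deviation may depend on the distribution of the opposing actions.

The other multipliers can matter. Suppose that two bidders each receive an item of their own for free, unless the other pays a fee $\phi<1$ to destroy it. Smoothness certifies at most $r=\phi$. In contrast, $\alpha_i^3=1/\phi$ and $\alpha_i^4=1$ certify $r=1$.

\paragraph{Standard auctions.} We now give the definitions used in Theorem~\ref{thm:std}.

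\begin{defn}[Standard auction]\label{def:std}
A standard auction is defined for any number of bidders, with bids in $[0,\infty)$. The highest positive bid wins, and ties are broken by index. Against a list $\theta$ of rival bids, a bid $b$ pays $P(b;\theta)$ if it wins and $Q(b;\theta)$ if it loses. The functions $P$ and $Q$ are nonnegative, continuous, nondecreasing in every bid, symmetric in the rival bids, and unaffected by rival bids of zero. We require $P(0;0)=Q(0;\theta)=0$. Finally, for every $b>0$ there is a list $\theta$ of smaller bids with $P(b;\theta)>0$.
\end{defn}

Let $D$ be a finitely supported distribution of finite lists of bids, with expected revenue $\Rev(D)$. Let $g(w;D)$ be the supremum of the expected utility of an additional bidder who has value $w$ and loses ties. The smoothness constant is
\[
\lambda^*=\inf_{w\in(0,1],\,D}\frac{g(w;D)+\Rev(D)}{w}.
\]
To prove Theorem~\ref{thm:std}, we spread a nearly worst $D$ over many bidders and give the current winner a value slightly above $\lambda^*w$. This controls every benchmark except $B^3$, the gain from bidding everywhere in order to win more cheaply. Rare decoy profiles make that deviation too expensive. The proof is in Appendix~\ref{app:poa}.

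For example, the all-pay auction has $\lambda^*=1/2$. A uniform bid in $[0,w]$ gives the lower bound. For the upper bound, take $w=1$ and one rival who bids uniformly in $\{1/h,2/h,\dots,1\}$, and let $h\to\infty$. So over all $n$, the no-regret price of anarchy of simultaneous all-pay auctions with XOS bidders is exactly $2$. For mixed Nash equilibria it is at most $1.82$~\cite{CST15}. Theorem~\ref{thm:std} therefore cannot be extended to mixed Nash equilibria.

\paragraph{Incomplete information.} The next proof uses the familiar device of sampling an independent valuation profile~\cite{CKS08,ST13}.

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
Draw $v$ from the prior and $a$ from the strategies. Let $c_i$ be a clause of $v_i$ that supports bidder $i$'s outcome. For each mechanism $j$ and each profile $\tilde v$ in the support of the prior, take a configuration of weight $\Pr[\tilde v]$. Its distribution is that of the $j$th components of $(a,c)$. Its valuation $w_i$ is the $j$th component of a clause of $\tilde v_i$ that supports $i$'s part of an optimal allocation for $\tilde v$. Then $\Val$ is the expected welfare, $U_i$ is $i$'s expected utility, and $\Opt\ge\E[\OPT]$.

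Let $\eps_i$ be $i$'s expected gain from her best deviation. By independence, all her types face the same distribution of $a_{-i}$, and $a_i$ is independent of $a_{-i}$. Each type can play fixed actions, or an independent draw of $a_i$. Under any clause of that type, these earn at most the type's best-response utility. Averaging over $\tilde v_i$ bounds $B_i^1$ and $B_i^4$ by $U_i+\eps_i$. Averaging over the type behind $c_i'$ does the same for $B_i^2$ and $B_i^5$. Lastly, $B_i^3$ is at most the utility of the best deviation that ignores her type. So the excess is at most $\bar\eps$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\section{Further Related Work}

The closest work is~\cite{DS16}. We take from it the goal of relaxing regret while preserving welfare, the oracle model, and the use of a perturbed leader~\cite{KV05} to choose bundles by demand queries. Pricing a probability of winning goes back to Hartline, Hoy and Taggart~\cite{HHT14}. The fixed point defining $\bar\pi$ is in the style of Blum and Mansour~\cite{BM07}, and Fujii~\cite{Fuj23} studies learners who compete with their own behavior under other types.

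Dud\'ik et al.~\cite{DHL17} obtain true no-regret bidding in simultaneous second price auctions from an oracle for the offline bidding problem. That problem is NP-hard~\cite{DS16}. Braverman, Mao and Weinberg~\cite{BMW16} study the design of auctions in which regret is easy to minimize, whereas we take the mechanisms as given. Nguyen Kim Thang~\cite{Tha19} derives smoothness and no-envy bounds from linear programming duality.

Roughgarden~\cite{Rou15} proved that smoothness is tight for congestion games, and Theorem~\ref{thm:std} is an analogue for item auctions. Nadav and Roughgarden~\cite{NR10} showed that smoothness bounds exactly describe an averaged relaxation of coarse correlated equilibrium. Chandan, Paccagnan and Marden~\cite{CPM19} give a generalized smoothness condition that is exact for classes of resource allocation games. For simultaneous first price auctions, Christodoulou et al.~\cite{CKST16} showed that the smoothness bound is tight even for mixed Nash equilibria. XOS valuations made from nearly independent clauses are familiar from oracle and communication lower bounds~\cite{DNS10}. We use them to remove profitable deviations.

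\appendix

\section{Omitted Proofs from Section~\ref{sec:embed}}\label{app:embed}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Index the configurations by $k$, with weights $\mu_k$, valuations $w_k$ and distributions $D_k$. By rescaling $N$ and $\delta$, we may assume $\sum_k\mu_k=1$. Let $\zeta$ bound the support sizes of the $D_k$, and let $d$ bound the sizes of the outcome sets.

\paragraph{Bounded payments.} Choose $\bar p$ at least as large as every payment in the supports, and so that $\bar p\,D_k(z)\ge1$ for every support point $z$. When bounding the utility of a deviation, we cap each payment at $\bar p$. This can only help the deviator.

The cap does not change $B^1_i$, $B^2_i$ or $B^3_i$. If it affects an action at some support point, then the expected capped payment of that action is at least $1$. The action then earns at most $0$, which opting out also guarantees.

\paragraph{The market.} Fix an integer $\Omega$. A \emph{column} is a tuple $\chi=(k,z^1,\dots,z^\Omega)$, where each $z^\omega=(a^\omega,c^\omega)$ lies in the support of $D_k$. We give it probability $\mu_k\prod_\omega D_k(z^\omega)$, and we write $c^0=w_k$. For each column, the market has $\lfloor N\Pr[\chi]\rfloor$ copies of the mechanism of configuration $k$.

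Bidder $i$'s valuation is the maximum of $\Omega+1$ clauses. In a copy of column $\chi$, clause $\sigma\in\{0,\dots,\Omega\}$ uses the local valuation $c_i^\sigma$. The play has $\Omega$ rounds. In round $\omega$, the bidders play $a^\omega$ in each copy of $\chi$.

We will first take $\Omega$ large and then let $N\to\infty$. Terms $O(1)$ and $o(1)$ refer to the second limit. Summing a bounded function of the column over all mechanisms gives $N$ times its expectation, plus $O(1)$. In particular, the number of mechanisms is as claimed. Using the clauses $\sigma=0$ shows that the optimal welfare is at least $N\cdot\Opt-O(1)$. Using clause $\omega$ in round $\omega$ shows that
\begin{equation}\label{eq:floor}
\text{bidder $i$'s average utility is at least }NU_i-O(1).
\end{equation}

\paragraph{Evaluating a behavior.} Fix a bidder $i$, and drop her index from the local valuations. A \emph{behavior} is either a fixed action vector or the prescribed play. For a column $\chi$ and a support point $z$ of $D_k$, let $y_\chi(z)$ be her outcome distribution and let $p_\chi(z)\in[0,\bar p]$ be her payment. Both are evaluated when the opponents act as in $z$, and are averaged over the copies of $\chi$. Under the prescribed play, her own action is also the one in $z$.

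In round $\omega$, clause $\sigma$ has expected value $N\,\E_\chi\langle c^\sigma,y_\chi(z^\omega)\rangle+O(1)$. Its realized value is a sum of at most $N$ independent variables in $[0,1]$. So the expected maximum over clauses exceeds the maximum expectation by at most $(\Omega+1)\sqrt N$.

Let $\sigma(\omega)$ be a clause with the largest expectation in round $\omega$. The map $\sigma$ depends on the behavior, but not on $\chi$. Uniformly over behaviors, her average utility divided by $N$ is at most
\begin{equation}\label{eq:beh}
\avg_\omega\E_\chi\big[\langle c^{\sigma(\omega)},y_\chi(z^\omega)\rangle-p_\chi(z^\omega)\big]+o(1).
\end{equation}

\paragraph{Decoupling.} Define $\gamma^\omega(z)$ to be $c^{\sigma(\omega)}$ if $\sigma(\omega)\ne\omega$. If $\sigma(\omega)=\omega$, define it to be her local valuation in $z$. In both cases $\gamma^\omega(z^\omega)=c^{\sigma(\omega)}$. The function $\gamma^\omega$ depends on the column only through $k$ and, when $\sigma(\omega)\notin\{0,\omega\}$, through $z^{\sigma(\omega)}$. In particular, it does not depend on $z^\omega$. Put
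\[
\varphi^\omega_\chi(z)=\langle\gamma^\omega(z),y_\chi(z)\rangle-p_\chi(z),
\]
so that the bracket in~\eqref{eq:beh} is $\varphi^\omega_\chi(z^\omega)$. We claim that
\begin{equation}\label{eq:dec}
\Big|\avg_\omega\E_\chi\Big[\varphi_\chi^\omega(z^\omega)-\sum_zD_k(z)\varphi_\chi^\omega(z)\Big]\Big|\le\zeta(d+\bar p)\sqrt{2/\Omega}.
\end{equation}

Condition on $k$. Let $Y_z^\omega=\mathbf 1\{z^\omega=z\}-D_k(z)$, and for each outcome $x$ let $Y^\omega_{z,x}=\gamma^\omega(z)(x)\,Y^\omega_z$. These variables lie in $[-1,1]$. The expression in~\eqref{eq:dec} equals
\[
\sum_{z,x}\E\Big[y_\chi(z)(x)\avg_\omega Y^\omega_{z,x}\Big]-\sum_z\E\Big[p_\chi(z)\avg_\omega Y_z^\omega\Big].
\]
Suppose that $\omega'\ne\omega$ and $\sigma(\omega')\ne\omega$. Then neither $Y^{\omega'}_{z,x}$ nor $\gamma^\omega$ depends on $z^\omega$, while $Y^\omega_z$ has mean zero. Hence $\E[Y^\omega_{z,x}Y^{\omega'}_{z,x}]=0$. For each $\omega'$ this leaves at most two nonzero terms, namely $\omega=\omega'$ and $\omega=\sigma(\omega')$. Therefore $\E[(\avg_\omega Y^\omega_{z,x})^2]\le2/\Omega$. Likewise $\E[(\avg_\omega Y^\omega_z)^2]\le1/\Omega$. The Cauchy--Schwarz inequality now gives~\eqref{eq:dec}, however $y_\chi$ and $p_\chi$ depend on the column.

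\paragraph{Concluding.} It remains to bound $\E_\chi\sum_zD_k(z)\varphi^\omega_\chi(z)$ for each $\omega$. For a fixed action vector, we bound the inner sum, column by column, by the supremum over actions. For the prescribed play, we get an equality. The results are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $\sigma(\omega)=0$ & $\sigma(\omega)\notin\{0,\omega\}$ & $\sigma(\omega)=\omega$\\\hline
fixed action vector & $\le B_i^1$ & $\le B_i^2$ & $\le B_i^3$\\
prescribed play & $B_i^4$ & $B_i^5$ & $U_i$
\end{tabular}
\end{center}
Choose $\Omega$ so that the right side of~\eqref{eq:dec} is at most $\delta/(2n)$, and then take $N$ large. The first row, together with~\eqref{eq:floor}, gives the regret bound. The second row shows that the utilities in the play sum to at most $N(\sum_iU_i+\bar\eps+\delta/2+o(1))$. The revenue is $N(\Val-\sum_iU_i)+O(1)$. Adding the two gives the welfare bound.
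\end{proof}

\section{Omitted Proofs from Section~\ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Fix an epoch $e$ and a mechanism $j$. Write $c^r=c_j^{e,r}$, $g=g_j^e$ and $u^t(b;w)=u_j(b,a^t_{-i};w)$, extended linearly to distributions over $b$. Averages over $t$ are over the epoch.

Given the past and the opponents' actions in round $t$, the index $r_t$ is uniform and the bidder's action has distribution $\bar\pi_j^t$. So by Azuma's inequality, for every $r$ and every listed $b$,
\begin{gather}
\big|\avg_tu_j(a^t;c^{r_t})-\avg_r\avg_tu^t(\pi^t_{jr};c^r)\big|\le\eta,\qquad
\big|\act_j^e(c^r)-\avg_tu^t(\bar\pi_j^t;c^r)\big|\le\eta,\label{eq:az1}\\
\big|\avg_t(\mathbf 1\{r_t=r\}-\tfrac1R)\big|\le\tfrac\eta R,\qquad
\big|\avg_t(\mathbf 1\{r_t=r\}-\tfrac1R)\,u^t(b;c^r)\big|\le\tfrac\eta R.\label{eq:az2}
\end{gather}
For polynomially large $L$, these hold for all $e$ and $j$ together with probability at least $1-\beta/2$.

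Rewards lie in $[-1,1]$, so for such $L$ each copy of Hedge has average regret at most $\eta$. The expected reward of copy $(j,r)$ in round $t$ is $u^t(\pi^t_{jr};c^r)$. It competes with every listed action and with $\star$. By the second bound in~\eqref{eq:az1}, its average reward is therefore at least $g(c^r)-2\eta$. The first bound then gives
\[
\avg_tu_j(a^t;c^{r_t})\ge\avg_rg(c^r)-3\eta.
\]
Summing over $j$ and averaging over $e$ yields $U\ge\Gamma-3m\eta$.

For (b), the first bound in~\eqref{eq:az2} gives $\avg_tg(c^{r_t})\le\avg_rg(c^r)+\eta$. Both $\fix_j^e$ and $\act_j^e$ are at most $g+\eta$.

For (c), take any action $b$. Let $b_r$ be the listed action that replaces it for the valuation $c^r$. By the second bound in~\eqref{eq:az2},
\[
\avg_tu^t(b;c^{r_t})\le\eta+\sum_r\avg_t\mathbf 1\{r_t=r\}\,u^t(b_r;c^r)\le2\eta+\avg_rg(c^r).
\]
In both cases, summing over $j$ and averaging over $e$ gives the bound $\Gamma+2m\eta$.
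\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
For a decision $z=(\lambda,x)$, let $\mathbf e(z)\in\{0,1\}^J$ indicate the $m$ triples $(\lambda,j,x_j)$. Define the reward
\[
f^e(z)=\lambda v(x)-\langle\tau^e,\mathbf e(z)\rangle\in[-m\Lambda,\Lambda].
\]
Let $z^e(\xi)$ be the maximizer in Step 1. The following argument, due to~\cite{KV05}, holds for every sequence of price vectors. So it does not matter how the opponents adapt.

Put $f^0(z)=-\langle\xi,\mathbf e(z)\rangle\in[-mZ,0]$. Then $z^e(\xi+\tau^e)$ maximizes $f^0+f^1+\dots+f^e$. By induction on the number of terms, the successive maximizers earn at least as much in total as any fixed $z$. Hence
\[
\sum_{e=1}^Kf^e(z^e(\xi+\tau^e))\ge\sum_{e=1}^Kf^e(z)-mZ.
\]
For uniform $\xi$, the total variation distance between $\xi$ and $\xi+\tau^e$ is at most $J\Lambda/Z$. It follows that
\[
\avg_e\E_\xi f^e(z^e(\xi))\ge\avg_ef^e(z)-\frac{mZ}K-\frac{(m+1)J\Lambda^2}Z\ge\avg_ef^e(z)-2\eta.
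\]

Given the earlier epochs, the pool of epoch $e$ consists of $R$ independent samples of $z^e(\xi)$. Take $R$ polynomially large. By Hoeffding's inequality, with probability at least $1-\beta/2$, the following holds in every epoch. The pool average of $\lambda v(x)$ is within $\eta$ of its mean, and the pool average of $\mathbf e(z)$ is within $\eta/\Lambda$ of its mean in $\ell_1$ norm. Then $\avg_rf^e(\lambda_r,x^r)\ge\E_\xi f^e(z^e(\xi))-2\eta$ for every possible $\tau^e\in[0,\Lambda]^J$, even one that depends on the pool.

Since $c^{e,r}$ supports $x^r$, equation~\eqref{eq:price} gives
\[
\sum_jg_j^e(c_j^{e,r})\ge\sum_j\big[\lambda_rc_j^{e,r}(x_j^r)-\tau^e(\lambda_r,j,x^r_j)\big]=f^e(\lambda_r,x^r).
\]
Thus $\Gamma\ge\avg_ef^e(\lambda,x)-4\eta$ for every $x$ and every share $\lambda$ on the grid. Rounding a real $\lambda$ down to the grid does not raise any price, and lowers $\lambda v(x)$ by at most $\eta$.
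\end{proof}

\section{Omitted Proofs from Section~\ref{sec:poa}}\label{app:poa}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Sufficiency.} Suppose that~\eqref{eq:local} holds, and take a play with total regret $\bar\eps$. Lemmas~\ref{lem:relax} and~\ref{lem:mix} give a mixture. Summing~\eqref{eq:local} over it shows that the welfare is at least $r(\OPT-\bar\eps)-\bar\eps\sum_{i,\ell}\alpha_i^\ell$. Hence $\rreg\ge r$. This direction does not use discretizability.

\emph{Necessity.} Inequality~\eqref{eq:local} holds with zero multipliers if $r=0$, or if no configuration has $\Opt>0$. Otherwise, let $0<r<\rreg$. For $\Delta\in\mathbb R^{5n}$, define
\[
\psi(\Delta)=\inf\{\Val:\text{ mixtures with }\Opt=1\text{ and }B_i^\ell-U_i\le\Delta_i^\ell\text{ for all }i,\ell\}.
\]
This function is nonnegative, convex and nonincreasing. Choose $\eps$ with $\rreg(\eps)>r$. By Lemma~\ref{lem:transfer}, $\psi(\delta\mathbf 1)\ge\rreg(\eps)-n\delta\ge r$ for all small enough $\delta>0$. Fix such a $\delta$.

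Next we check that $\psi(\frac\delta2\mathbf 1)$ is finite. Take a market with one mechanism and $\OPT>0$. The finite game on the action lists has a coarse correlated equilibrium, which a finite play can approximate. By discretizability, there are therefore plays with arbitrarily small total regret. Lemmas~\ref{lem:relax} and~\ref{lem:mix}, followed by a rescaling of the weights, give the required mixture.

So $\psi$ is finite in a neighborhood of $\delta\mathbf 1$. It has a subgradient $-\alpha$ there, and $\alpha\ge0$ by monotonicity. A mixture with $\Opt=1$ and differences $\Delta^\ell_i=B^\ell_i-U_i$ satisfies
\[
\Val\ge\psi(\Delta)\ge\psi(\delta\mathbf 1)-\langle\alpha,\Delta-\delta\mathbf 1\rangle\ge r-\langle\alpha,\Delta\rangle.
\]
By scaling, \eqref{eq:local} holds for every configuration with $\Opt>0$. For a configuration with $\Opt=0$, add it with arbitrarily large weight to a mixture with $\Opt=1$. The displayed inequality then forces $\Val+\langle\alpha,\Delta\rangle\ge0$ for that configuration.
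\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:std}]
Standard auctions are deterministic, so $\renv=\rreg$ by Theorem~\ref{thm:welfare}. We use two observations. First, revenue is a continuous and nondecreasing function of the sorted bids. So removing a bid cannot raise it. Second, by continuity of the payments, $g(w;D)$ is also the supremum over bids that are zero or tie with no rival bid.

\paragraph{The guarantee.} In any configuration, let $i$ be a bidder with the largest $w_i$. Let $D_{-i}$ be the distribution of her rivals' bids. Then
\[
B_i^1\ge g(w_i;D_{-i})\ge\lambda^*w_i-\Rev(D_{-i})\ge\lambda^*\cdot\Opt-\Rev(D).
\]
Every other bidder has $B^1\ge0$. So~\eqref{eq:local} holds with $r=\lambda^*$, all $\alpha^1_i=1$, and the other multipliers zero. The sufficiency part of the previous proof gives $\rreg\ge\lambda^*$.

\paragraph{Preparing the distribution.} The empty list shows that $\lambda^*\le1$, and if $\lambda^*=1$ we are done. Otherwise fix $\delta>0$ with $\lambda^*+5\delta\le1$. Choose $w$ and $D$ with $g+\Rev(D)\le(\lambda^*+\delta)w$, where $g=g(w;D)$.

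Form $D'$ as follows. In each list, raise one highest bid by $2b_0$ and append a bid $b_0$. An empty list counts as a single zero bid. For small $b_0>0$, we have $\Rev(D')\le\Rev(D)+\delta w$. Also $g(w;D')\le g$. Indeed, a bid $b\le2b_0$ always loses. A bid $b>2b_0$ wins against the same lists as $b-2b_0$ did before, and pays no less.

Choose a \emph{decoy} list $\theta^\circ$ of bids below $b_0$ with $p_0=P(b_0;\theta^\circ)>0$. By raising one of its bids slightly, we may assume that it has a unique highest bid, which is positive. Choose $\eta>0$ with $\eta(w+\Rev(\theta^\circ))\le\delta w$. Pad all lists with zeros to a common length $h$.

\paragraph{The mixture.} Let $n$ be large and put $\hat c=(\lambda^*+5\delta)w\le w$. There is one configuration of weight $1/n$ for each bidder $o$. In it, $w_o=w$ and all other $w_i$ are zero.

All the configurations have the same distribution of $(a,c)$. Take the decoy list with probability $\eta$, and otherwise draw a list from $D'$. Assign its entries to $h$ distinct bidders chosen uniformly at random, and let the others bid zero. If the list came from $D'$, its highest bidder has $c_i=\hat c$. All other $c_i$ are zero.

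Then $\Opt=w$ and $\Val\le\hat c$. By symmetry,
\[
nU_i=(1-\eta)(\hat c-\Rev(D'))-\eta\,\Rev(\theta^\circ)\ge\hat c-\Rev(D)-2\delta w\ge g+2\delta w.
\]
We now compare the five benchmarks with $U_i$.
\begin{itemize}
\item Condition on the event that the list comes from $D'$ and that $i$ is assigned no entry. Then the highest rival is unique, and her identity is independent of the list. So a bid that ties wins with the same probability against each list it ties with. Its utility is a convex combination of the two one-sided limits, and is at most $g$, like that of any other bid. Outside this event, the utility is at most $w$. Hence $nB_i^1\le g+(\eta+h/n)w$. Since $\eta\le\delta$, this gives $B_i^1<U_i$ for $n>h/\delta$.
\item We have $B_i^2\le B_i^1$, because $\hat c\le w$ and $c_i'$ is nonzero with probability at most $1/n$.
\item Whenever $c_i>0$, some rival bids at least $b_0$. So a bid below $b_0$ obtains no value under $c_i$. A bid of at least $b_0$ obtains expected value at most $\hat c/n$. It pays at least $\eta(1-h/n)p_0$ in expectation, because of the decoy. Thus $B_i^3\le0$ for large $n$.
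\item Bidder $i$ wins with probability $1/n$, so $B_i^4$ and $B_i^5$ are at most $w/n^2$. For large $n$ this is less than $U_i\ge2\delta w/n$.
\end{itemize}

For all large $n$, every benchmark is therefore strictly below $U_i$. Theorem~\ref{thm:embed}, applied with a small enough error, gives a play in which every bidder has negative regret. This play is an exact coarse correlated equilibrium. Its welfare is at most $(\lambda^*+6\delta)\cdot\OPT$. Since $\delta$ was arbitrary, $\rreg\to\lambda^*$.
\end{proof}

\end{document}
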